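\documentclass[a4paper,twoside]{article}
\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\C{\mathcal{C}}
\def\D{\mathcal{D}}
\def\Law{\mathcal{L}}
\def\eps{\varepsilon}
\def\le{\leqslant}
\def\ge{\geqslant}

\title{Rates of convergence of values in optimal stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
\textbf{Abstract:} We give a quantitative form of the theorem of Toldo and Coquet--Toldo on convergence of values in optimal stopping. The limit reward, assumed to be in $L^p$, is written as a Lipschitz function of a Markov state whose kernels do not expand the Wasserstein distance $W_p$. On a finite set of dates such a state always exists. If an approximating model reproduces the reward, the initial law and the two-date conditional laws within $\eps$ in $L^p$, the values on $N+1$ dates differ by at most $70p^2N^{1/p}\eps$, whereas backward induction gives the order $N\eps$. In continuous time, for a Markov limit with $W_p$-Lipschitz transitions, a Lipschitz reward and Aldous moduli of order $h^\alpha$, we obtain the rate $\eps^{\alpha p/(\alpha p+1)}$. Both exponents are optimal for every $p$. As an application, the Euler scheme of a uniformly elliptic diffusion with $C^2_b$ coefficients has every order below one for Lipschitz stopping problems on its grid.

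\section{Introduction}

Let $X$ be a c\`adl\`ag process adapted to a filtration $\F$, and let $\gamma$ be a continuous reward function. With $\mathcal T_L$ the set of $\F$ stopping times with values in $[0,L]$, the value in optimal stopping is
$$\Gamma(L)=\sup_{\tau\in\mathcal T_L}\E[\gamma(\tau,X_\tau)].$$
Processes $X^n$ with filtrations $\F^n$ define $\mathcal T^n_L$ and $\Gamma_n(L)$ in the same way. The question studied here is how fast $\Gamma_n(L)$ approaches $\Gamma(L)$.

Convergence was first proved under forms of extended convergence by \citet{Aldous81} and \citet{LP}. \citet{Toldo} replaced this assumption by convergence in probability of $X^n$ to $X$, together with either the inclusion $\F^n\subset\F$ or the weak convergence of $\F^n$ to $\F$. Her theorem concerns natural filtrations and bounded $\gamma$. Its published form \citep[Theorem 3]{CT} also assumes Aldous' tightness criterion, which cannot be omitted (Remark \ref{needed}). These results give no rate.

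More recently, stability of optimal stopping has been studied through adapted Wasserstein distances, in discrete time by \citet{BBBE} and \citet{BBP}, and in continuous time by \citet{BBPSZ}. Their estimates start from a coupling that respects the two flows of information at all dates together, exactly or up to a small delay. Rates for particular models, such as those of \citet{Kifer}, also rest on the construction of a suitable joint model.

We assume only that conditional laws are close at deterministic dates, taken two at a time. Suppose that they are within $\eps$, for the distance $W_p$ and in $L^p$. To our knowledge, the best general estimate under such a hypothesis is the classical one, which adds the errors along the backward induction, as in \citet{BP}. It is of order $N\eps$ for $N$ steps, whatever $p$ is. For a Brownian limit it gives the rate $\eps^{1/3}$.

Our main result, Theorem \ref{main}, replaces $N\eps$ by $70p^2N^{1/p}\eps$. The error $\eps$ is measured on a Markov state of the limit model with non-expansive kernels. Every reward in $L^p$ has such a state, and the theorem of Coquet and Toldo follows as a corollary. The approximating model need not be Markov, and its conditional laws need no regularity.

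When $X$ itself is Markov with $W_p$-Lipschitz transitions, $\gamma$ is Lipschitz in space and the Aldous moduli of the rewards are of order $h^\alpha$, we deduce
$$|\Gamma_n(L)-\Gamma(L)|\le Cp^2\,\eps^{\alpha p/(\alpha p+1)}.$$
In the diffusive case $\alpha=1/2$, the exponent is $p/(p+2)$. It equals the classical $1/3$ at $p=1$ and tends to $1$ as $p$ grows. We show that the exponents of $N$ and of $\eps$ are optimal for each $p$. The best constant grows at least like $p$. We do not determine its exact order between $p$ and $p^2$.

The idea of the proof is to split the Snell envelope of the limit model into potentials attached to dyadic time intervals. At any date, at most one potential of each generation is present. We lower these potentials slightly, one generation after another, so that their sum is nearly a supermartingale in the approximating model. Within a generation the errors then combine in $\ell^p$ norm instead of $\ell^1$ norm. Two ingredients are classical. The dyadic splitting is that of the Rademacher--Menshov inequality. The lowering is a Hopf--Lax inf-convolution, whose relation to kernels that contract $W_p$ is known from \citet{Kuwada} and \citet{BGL}.

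Section \ref{statements} states the results. Section \ref{transfer} proves the key estimate, from which Section \ref{proofmain} derives the main theorem. Section \ref{filtrations} treats inclusion and convergence of filtrations, Section \ref{optimality} proves optimality, and Section \ref{applications} gives applications.

Throughout, $L>0$ and $p\in[1,\infty)$ are fixed. The processes $X$ and $X^n$ are c\`adl\`ag, indexed by $[0,L]$, and take values in a complete separable metric space $(E,d)$. They are adapted to $\F$ and $\F^n$, which are otherwise arbitrary. We write $Z_t=\gamma(t,X_t)$ and $Z^n_t=\gamma(t,X^n_t)$, and assume that $\sup_t|Z_t|$ and $\sup_t|Z^n_t|$ are integrable. The set of laws on $E$ with a finite $p$-th moment is $\mathcal P_p(E)$, and $W_p(\mu,\nu)$ is the infimum of $\|d(U,V)\|_p$ over all $U\sim\mu$, $V\sim\nu$.

\section{Statement of the results on the rate of convergence}
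\label{statements}

Let $\pi=\{t_0<\dots<t_N=L\}\subset[0,L]$ with $N\ge1$. Its mesh $|\pi|$ is the largest of $t_0$ and the $t_{k+1}-t_k$. We denote by $\Gamma^\pi(L)$ and $\Gamma^\pi_n(L)$ the values obtained with $\pi$-valued stopping times. We use a one-sided Aldous modulus,
$$\omega(h)=\sup\{\E[Z_\sigma-Z_\tau]:\ \sigma,\tau\in\mathcal T_L,\ \sigma\le\tau\le\sigma+h\},$$
and define $\omega_n$ likewise from $Z^n$ and $\mathcal T^n_L$. Rounding a stopping time up to $\pi$ gives
\begin{equation}\label{rounding}
0\le\Gamma(L)-\Gamma^\pi(L)\le\omega(|\pi|),\qquad
0\le\Gamma_n(L)-\Gamma_n^\pi(L)\le\omega_n(|\pi|).
\end{equation}

\begin{definition}\label{state}
A \emph{state} of $(Z,\F)$ along $\pi$ consists of complete separable metric spaces $(E_k,d_k)$, $1$-Lipschitz functions $f_k:E_k\to\R$, kernels $P_k:E_k\to\mathcal P_p(E_{k+1})$ with
\begin{equation}\label{nonexp}
W_p(P_k(x),P_k(y))\le d_k(x,y),\qquad x,y\in E_k,
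\end{equation}
and $\F_{t_k}$-measurable variables $\xi_k\in E_k$ with finite $p$-th moments, such that
$$Z_{t_k}=f_k(\xi_k)\quad(k\le N),\qquad \Law(\xi_{k+1}|\F_{t_k})=P_k(\xi_k)\quad(k<N).$$
We write $P_{a,b}=P_a\cdots P_{b-1}$ for $a<b$, and $P_{a,a}$ for the identity.
\end{definition}

The next construction by iterated conditional laws is the information process of \citet{BBP}, in the line of \citet{HK}.

\begin{lemma}\label{exists}
If every $Z_{t_k}$ is in $L^p$, a state exists. If $\gamma$ is bounded, the spaces $E_k$ can be taken compact.
\end{lemma}

\begin{proof}
Take $E_N=\R$, $\xi_N=Z_L$ and $f_N(z)=z$. Going backwards, let $E_k=\R\times\mathcal P_p(E_{k+1})$ with the maximum of the two distances, and set
$$\xi_k=(Z_{t_k},\Law(\xi_{k+1}|\F_{t_k})),\qquad f_k(z,\mu)=z,\qquad P_k(z,\mu)=\mu.$$
If $\gamma$ is bounded, replace $\R$ by a compact interval containing its range.
\end{proof}

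\begin{definition}\label{follows}
Given a state and $\eps>0$, we say that $(Z^n,\F^n)$ \emph{follows the state within $\eps$} if there are $\F^n_{t_k}$-measurable variables $\zeta_k\in E_k$, with finite $p$-th moments, such that
\begin{gather}
W_p(\Law(\zeta_0),\Law(\xi_0))\le\eps,\qquad \|Z^n_{t_k}-f_k(\zeta_k)\|_p\le\eps\quad(0\le k\le N),\label{static}\\
\big\|W_p\big(\Law(\zeta_b|\F^n_{t_a}),P_{a,b}(\zeta_a)\big)\big\|_p\le\eps\quad(0\le a<b\le N).\label{twodates}
\end{gather}
\end{definition}

No coupling of the two models appears in this definition. They may be defined on different probability spaces.

\begin{theo}\label{main}
If $(Z^n,\F^n)$ follows within $\eps$ some state of $(Z,\F)$ along $\pi$, then
\begin{equation}\label{mainineq}
|\Gamma^\pi_n(L)-\Gamma^\pi(L)|\le70\,p^2N^{1/p}\eps .
\end{equation}
Consequently,
$$-\omega(|\pi|)-70\,p^2N^{1/p}\eps\ \le\ \Gamma_n(L)-\Gamma(L)\ \le\ \omega_n(|\pi|)+70\,p^2N^{1/p}\eps .$$
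\end{theo}

In general the state, and hence $\eps$, depends on $\pi$. When $X$ is itself a state, we can optimize over $\pi$. Cases (a) and (b) below are quantitative versions of the two hypotheses of \citet{Toldo}. Case (c) involves only the separate laws of the two models.

\begin{theo}\label{rate}
Let $X$ be $\F$-Markov with transition function $\Pi_{s,t}$, and suppose that all $X_t$, $X^n_t$ and $\Pi_{s,t}(x)$ have finite $p$-th moments. Let $K\ge1$, $\kappa\ge0$, $\alpha\in(0,1]$ and $\eps_n\in(0,1]$ be such that, for all values of the variables,
\begin{gather*}
W_p(\Pi_{s,t}(x),\Pi_{s,t}(y))\le e^{\kappa(t-s)}d(x,y),\qquad|\gamma(t,x)-\gamma(t,y)|\le Kd(x,y),\\
\max(\omega(h),\omega_n(h))\le K(h^\alpha+\eps_n).
\end{gather*}
Assume one of the following conditions, for all $0\le s\le t\le L$:
\begin{itemize}
\item[(a)] $\|d(X^n_t,X_t)\|_p\le\eps_n$ and $\F^n_t\subset\F_t$;
\item[(b)] $\|d(X^n_t,X_t)\|_p\le\eps_n$ and $\|W_p(\Law(X_t|\F^n_s),\Law(X_t|\F_s))\|_p\le\eps_n$;
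\item[(c)] $W_p(\Law(X^n_0),\Law(X_0))\le\eps_n$ and $\|W_p(\Law(X^n_t|\F^n_s),\Pi_{s,t}(X^n_s))\|_p\le\eps_n$.
\end{itemize}
Then, with a constant $C$ that depends only on $K$, $\kappa$ and $L$,
$$|\Gamma_n(L)-\Gamma(L)|\le C\,p^2\,\eps_n^{\alpha p/(\alpha p+1)}.$$
\end{theo}

\begin{rem}
The condition on $\Pi$ holds with $\kappa=0$ for L\'evy processes in $L^p$. It also holds for diffusions with Lipschitz coefficients. If the hypotheses hold for every $p$ with the same $K,\kappa,\alpha$ and $\eps_n\le1/e$, the choice $p=\log(1/\eps_n)$ gives the bound $Ce^{1/\alpha}\eps_n\log^2(1/\eps_n)$.
\end{rem}

\begin{theo}\label{sharp}
Fix $p\in[1,\infty)$.
\begin{itemize}
\item[(i)] For each $\alpha\in(0,1]$ there are $X$, $(X^n)_n$ and $\eps_n\to0$ satisfying the hypotheses of Theorem \ref{rate}, case (b), with $\gamma(t,x)=x$ and fixed $K,\kappa$, such that
$$\Gamma_n(L)-\Gamma(L)\ge c\,\eps_n^{\alpha p/(\alpha p+1)}$$
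for some $c>0$. When $\alpha=1/2$, one can take a Brownian motion for $X$, with natural filtrations, $X^n\to X$ uniformly and $\F^n$ converging weakly to $\F$.
\item[(ii)] In (\ref{mainineq}), $N^{1/p}$ cannot be replaced by a quantity that is $o(N^{1/p})$.
\item[(iii)] In (\ref{mainineq}), $70p^2$ cannot be replaced by a number smaller than $p/16$.
\end{itemize}
\end{theo}

The proof of Theorem \ref{main} has two steps, one for each inequality contained in (\ref{mainineq}). Both use the result of the next section.

\section{Transfer of the supermartingale property}
\label{transfer}

In this section the kernels $P_k$ satisfy (\ref{nonexp}), $\G_k=\F^n_{t_k}$, and the $\zeta_k$ are as in Definition \ref{follows}. Only (\ref{twodates}) is used. All the metrics are written $d$. For $A\subset E_k$ and $r\ge0$, let $A^r$ be the set of $y$ such that the closed ball with centre $y$ and radius $r$ lies in $A$. Put
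$$\rho=16\,p^2N^{1/p}\eps .$$

\begin{prop}\label{key}
Let $u_k:E_k\to\R$, $0\le k\le N$, be $1$-Lipschitz functions, and let $A_k\subset E_k$ be sets such that $u_k\ge P_ku_{k+1}$ on $A_k$ for $k<N$. Let $\tau\le N$ be a $(\G_k)$ stopping time such that $\zeta_k\in A_k^\rho$ on $\{k<\tau\}$. Then
$$\E[u_\tau(\zeta_\tau)]\le\E[u_0(\zeta_0)]+2\rho .$$
\end{prop}

\subsection{Inf-convolutions}

For $R>0$ and a function $g$ on $E_k$, define
$$Q_Rg(y)=\inf_{x\in E_k}\big\{g(x)+3R^{1-p}d(x,y)^p\big\}.$$

\begin{lemma}\label{infconv}
Let $v$ be $2$-Lipschitz and let $g$ be Borel with $v-\delta\le g\le v$. Then:
\begin{itemize}
\item[(i)] $Q_Rg$ is Borel and $v-\delta-2R\le Q_Rg\le v$;
\item[(ii)] the infimum may be restricted to the $x$ with $d(x,y)\le\max(R,\delta)$;
\item[(iii)] $\int Q_Rg\,d\nu\le\int g\,d\mu+3R^{1-p}W_p(\mu,\nu)^p$ for all $\mu,\nu\in\mathcal P_p(E_k)$.
\end{itemize}
\end{lemma}

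\begin{proof}
As an infimum of continuous functions of $y$, $Q_Rg$ is upper semicontinuous. The choice $x=y$ gives $Q_Rg\le g\le v$. With $r=d(x,y)$, the expression in braces is at least
$$v(y)-\delta-2r+3R^{1-p}r^p .$$
This is at least $v(y)-\delta-2R$ if $r\le R$, and at least $v(y)-\delta+r$ if $r\ge R$. This proves (i). If $r>\max(R,\delta)$, the expression exceeds $v(y)\ge g(y)$, which proves (ii). For (iii), integrate $Q_Rg(y)\le g(x)+3R^{1-p}d(x,y)^p$ against an optimal coupling of $\mu$ and $\nu$.
\end{proof}

\subsection{Dyadic potentials}

Choose $J$ with $N\le2^J<2N$. We extend all the data up to the index $2^J$ by repeating those of index $N$, with identity kernels and $A_k=E_N$ for $k\ge N$. The hypotheses remain true.

For $0\le j\le J$, let $\D_j$ be the set of the $2^j$ integer intervals $[i2^{J-j},(i+1)2^{J-j}]$, $0\le i<2^j$. These are the dyadic intervals of generation $j$. For such an interval $I=[a,b]$, put
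$$e_I=W_p\big(\Law(\zeta_b|\G_a),P_{a,b}(\zeta_a)\big),\qquad v^I_k=u_k-P_{k,b}u_b\quad(a\le k\le b).$$
Since $W_1\le W_p$, the kernels map $1$-Lipschitz functions to $1$-Lipschitz functions. So $v^I_k$ is $2$-Lipschitz. Moreover $v^I_b=0$, and $v^I_k\ge P_kv^I_{k+1}$ on $A_k$ for $a\le k<b$.

Define
$$R_j=2^{j/p}\eps,\qquad\delta_j=2\sum_{i=1}^jR_i,\qquad\rho_j=\sum_{i=1}^j\delta_i,$$
with $\delta_0=\rho_0=0$. By (\ref{twodates}),
\begin{equation}\label{level}
\sum_{I\in\D_j}\E[e_I^p]\le R_j^p,\qquad\text{hence}\qquad\E\big[\max_{I\in\D_j}e_I\big]\le R_j .
\end{equation}
From $1-2^{-1/p}\ge1/(2p)$ we get $\sum_{i=0}^jR_i\le2pR_j$. Thus $\delta_j\le4pR_j$ and $\rho_J\le8p^2R_J$. Since $R_J\le2N^{1/p}\eps$,
\begin{equation}\label{sums}
\rho_J\le\rho,\qquad4\sum_{j=0}^JR_j\le\rho .
\end{equation}

We now lower the potentials $v^I$. Start from $g^{[0,2^J]}=v^{[0,2^J]}$. Suppose that $g^I$ is defined for $I=[a,b]\in\D_{j-1}$. Let $m$ be the midpoint of $I$, $I'=[a,m]$ and $I''=[m,b]$. Set
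\begin{align}
g^{I'}_k&=\min\big(g^I_k-P_{k,m}g^I_m,\ v^{I'}_k\big),&&a\le k\le m,\label{left}\\
g^{I''}_k&=Q_{R_j}g^I_k,&&m\le k\le b.\label{right}
\end{align}
The minimum in (\ref{left}) keeps $v^I-g^I$ nonnegative. This is why the losses add from one generation to the next, instead of doubling.

\begin{lemma}\label{potentials}
For $I=[a,b]\in\D_j$, the functions $g^I_k$ are Borel, $g^I_b=0$, and
\begin{gather}
v^I_k-\delta_j\le g^I_k\le v^I_k\qquad(a\le k\le b),\label{close}\\
g^I_k\ge P_kg^I_{k+1}\quad\text{on }A_k^{\rho_j}\qquad(a\le k<b).\label{excessive}
\end{gather}
\end{lemma}

\begin{proof}
The statement holds for $j=0$. Assume it for $I\in\D_{j-1}$. By (\ref{close}) the functions $g^I_k$ grow at most linearly, so all the integrals below exist. The new functions are Borel, and $g^{I'}_m=0$, $g^{I''}_b=0$.

\emph{Left half.} By (\ref{close}) for $I$,
$$g^I_k-P_{k,m}g^I_m\ge v^I_k-\delta_{j-1}-P_{k,m}v^I_m=v^{I'}_k-\delta_{j-1}.$$
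This gives (\ref{close}) for $I'$. Each of the two sequences in the minimum (\ref{left}) satisfies the inequality (\ref{excessive}) on $A_k^{\rho_{j-1}}$, a set that contains $A_k^{\rho_j}$. Hence their minimum does too.

\emph{Right half.} Here $v^{I''}_k=v^I_k$ and $\delta_j=\delta_{j-1}+2R_j$, so (\ref{close}) follows from Lemma \ref{infconv}(i). Let $y\in A_k^{\rho_j}$ and $d(x,y)\le\delta_j$. Then $x\in A_k^{\rho_{j-1}}$. Lemma \ref{infconv}(iii), condition (\ref{nonexp}) and (\ref{excessive}) for $I$ give
$$P_kg^{I''}_{k+1}(y)\le P_kg^I_{k+1}(x)+3R_j^{1-p}d(x,y)^p\le g^I_k(x)+3R_j^{1-p}d(x,y)^p .$$
Since $\delta_j\ge\max(R_j,\delta_{j-1})$, Lemma \ref{infconv}(ii) shows that the infimum of the right side over these $x$ is $g^{I''}_k(y)$.
\end{proof}

For $I\in\D_j$ with $j\ge1$, put $\eta_I=3R_j^{1-p}e_I^p$.

\begin{lemma}\label{split}
If $I=[a,b]\in\D_{j-1}$ has halves $I'=[a,m]$ and $I''=[m,b]$, then almost surely
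$$g^I_a(\zeta_a)\ge g^{I'}_a(\zeta_a)+\E[g^{I''}_m(\zeta_m)|\G_a]-\eta_{I'} .$$
\end{lemma}

\begin{proof}
By (\ref{left}), $g^I_a-g^{I'}_a\ge P_{a,m}g^I_m$. Now apply Lemma \ref{infconv}(iii) to $g^I_m$, with $\mu=P_{a,m}(\zeta_a)$ and $\nu=\Law(\zeta_m|\G_a)$.
\end{proof}

\subsection{Proof of Proposition \ref{key}}

For $0\le k<2^J$, let $I(k)=[k,k^+]$ be the longest dyadic interval with left end $k$. Let $\C(k)=\{k,k^+,(k^+)^+,\dots,2^J\}$, and $\C(2^J)=\{2^J\}$. Along $\C(k)$ the lengths of the intervals $I(s)$ increase strictly, so these intervals belong to distinct generations. Define
$$G_s=g^{I(s)}_s(\zeta_s)\quad(s<2^J),\qquad G_{2^J}=u_{2^J}(\zeta_{2^J}),\qquad w_k=\E\Big[\sum_{s\in\C(k)}G_s\,\Big|\,\G_k\Big].$$

We first bound the drift of $w$. Fix $k<2^J$ and write $k^+=k+2^i$. For $0\le l<i$, the interval $I(k+2^l)$ is the right half of $[k,k+2^{l+1}]$. Therefore
$$\C(k+1)=\{k+2^l:0\le l<i\}\cup\C(k^+).$$
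Adding the inequalities of Lemma \ref{split} for the intervals $[k,k+2^{l+1}]$, $0\le l<i$, we obtain
\begin{align*}
w_k-\E[w_{k+1}|\G_k]&=G_k-\sum_{l<i}\E[G_{k+2^l}|\G_k]\\
&\ge g^{[k,k+1]}_k(\zeta_k)-\sum_{l<i}\eta_{[k,k+2^l]} .
\end{align*}
On $\{k<\tau\}$ we have $\zeta_k\in A_k^{\rho}\subset A_k^{\rho_J}$. Since $g^{[k,k+1]}_{k+1}=0$, the first term on the right is then nonnegative by (\ref{excessive}). Multiply by $1_{\{k<\tau\}}$, sum over $k$ and take expectations. Each $\eta_I$ occurs at most once, so (\ref{level}) gives
\begin{equation}\label{drift}
\E[w_\tau]\le\E[w_0]+3\sum_{j=1}^JR_j .
\end{equation}

We next compare $w_k$ with $u_k(\zeta_k)$. If $I(s)\in\D_j$, then by (\ref{close}) and the Lipschitz property of $u_{s^+}$,
$$G_s\ge u_s(\zeta_s)-\E[u_{s^+}(\zeta_{s^+})|\G_s]-e_{I(s)}-\delta_j .$$
Sum along $\C(k)$ and condition on $\G_k$. The terms in $u$ telescope, and each generation occurs at most once. Hence
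$$w_k\ge u_k(\zeta_k)-\E[\Lambda|\G_k],\qquad\text{where}\quad\Lambda=\rho_J+\sum_{j=0}^J\max_{I\in\D_j}e_I .$$
By optional sampling and (\ref{level}),
\begin{equation}\label{compare}
\E[u_\tau(\zeta_\tau)]\le\E[w_\tau]+\rho_J+\sum_{j=0}^JR_j .
\end{equation}

Finally, $\C(0)=\{0,2^J\}$ and the potential of generation $0$ was not modified. Thus $w_0\le u_0(\zeta_0)+e_{[0,2^J]}$, and $\E[w_0]\le\E[u_0(\zeta_0)]+R_0$. Together with (\ref{drift}), (\ref{compare}) and (\ref{sums}), this gives
$$\E[u_\tau(\zeta_\tau)]\le\E[u_0(\zeta_0)]+\rho_J+4\sum_{j=0}^JR_j\le\E[u_0(\zeta_0)]+2\rho .\eqno\square$$

\section{Proof of the inequality $|\Gamma^\pi_n(L)-\Gamma^\pi(L)|\le70p^2N^{1/p}\eps$}
\label{proofmain}

Define $u_N=f_N$ and $u_k=\max(f_k,P_ku_{k+1})$. These functions are $1$-Lipschitz. The sequence $(u_k(\xi_k))_k$ is the Snell envelope of $(Z_{t_k})_k$, so $\Gamma^\pi(L)=\E[u_0(\xi_0)]$. By (\ref{static}),
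\begin{equation}\label{ends}
|\E[u_0(\zeta_0)]-\Gamma^\pi(L)|\le\eps,\qquad\E\big[\max_k|Z^n_{t_k}-f_k(\zeta_k)|\big]\le2N^{1/p}\eps .
\end{equation}

\noindent\textbf{Step 1: lower bound for $\Gamma^\pi_n(L)$.}
On $A_k=\{u_k>f_k\}$ we have $u_k=P_ku_{k+1}$. Consider the stopping time
$$\tau=\min\{k:\ u_k(\zeta_k)-f_k(\zeta_k)\le2\rho\}\le N .$$
Since $u_k-f_k$ is $2$-Lipschitz, $\zeta_k\in A_k^\rho$ for $k<\tau$. Proposition \ref{key}, applied to the functions $-u_k$, gives
$$\E[f_\tau(\zeta_\tau)]\ge\E[u_\tau(\zeta_\tau)]-2\rho\ge\E[u_0(\zeta_0)]-4\rho .$$
By (\ref{ends}), $\Gamma^\pi_n(L)\ge\E[Z^n_{t_\tau}]\ge\Gamma^\pi(L)-4\rho-3N^{1/p}\eps$.

\medskip
\noindent\textbf{Step 2: upper bound for $\Gamma^\pi_n(L)$.}
The inequality $u_k\ge P_ku_{k+1}$ holds everywhere. So Proposition \ref{key} applies with $A_k=E_k$ to every stopping time $\tau\le N$:
$$\E[f_\tau(\zeta_\tau)]\le\E[u_\tau(\zeta_\tau)]\le\E[u_0(\zeta_0)]+2\rho .$$
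By (\ref{ends}), $\Gamma^\pi_n(L)\le\Gamma^\pi(L)+2\rho+3N^{1/p}\eps$.

\medskip
Since $4\rho+3N^{1/p}\eps\le70p^2N^{1/p}\eps$, we obtain (\ref{mainineq}). The second assertion of Theorem \ref{main} follows from (\ref{rounding}).\hfill$\square$

\section{Inclusion or convergence of filtrations}
\label{filtrations}

\subsection{Proof of Theorem \ref{rate}}

We first show that (a) and (b) each imply (c), with $(2+e^{\kappa L})\eps_n$ in place of $\eps_n$. The condition on the initial laws is clear. In both cases,
$$\|W_p(\Law(X^n_t|\F^n_s),\Law(X_t|\F^n_s))\|_p\le\|d(X^n_t,X_t)\|_p\le\eps_n .$$
In case (b), we conclude by the triangle inequality, using $\Law(X_t|\F_s)=\Pi_{s,t}(X_s)$ and
$$\|W_p(\Pi_{s,t}(X_s),\Pi_{s,t}(X^n_s))\|_p\le e^{\kappa L}\eps_n .$$
In case (a), $\Law(X_t|\F^n_s)=\E[\Pi_{s,t}(X_s)|\F^n_s]$. The convexity of $W_p^p$ then gives
$$W_p(\Law(X_t|\F^n_s),\Pi_{s,t}(X^n_s))^p\le e^{p\kappa L}\,\E[d(X_s,X^n_s)^p|\F^n_s],$$
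and we conclude in the same way.

Now take $t_k=kL/N$ and
\begin{equation}\label{markovstate}
E_k=E,\qquad d_k=Ke^{\kappa(L-t_k)}d,\qquad P_k=\Pi_{t_k,t_{k+1}},\qquad f_k=\gamma(t_k,\cdot).
\end{equation}
With $\xi_k=X_{t_k}$, this is a state. With $\zeta_k=X^n_{t_k}$, the pair $(Z^n,\F^n)$ follows it within $K'\eps_n$, where $K'=Ke^{\kappa L}(2+e^{\kappa L})$. Theorem \ref{main} gives
$$|\Gamma_n(L)-\Gamma(L)|\le K\big((L/N)^\alpha+\eps_n\big)+70p^2K'N^{1/p}\eps_n .$$
It remains to choose $N=\lceil\eps_n^{-p/(\alpha p+1)}\rceil$.\hfill$\square$

\subsection{The theorem of Coquet and Toldo}

We check that Theorem \ref{main} contains the earlier result, which has no Markov assumption. Recall that $\F^n\xrightarrow{w}\F$ means that $\E[1_A|\F^n_\cdot]\to\E[1_A|\F_\cdot]$ in probability for the Skorokhod topology, for each $A\in\F_L$. Aldous' criterion is
\begin{equation}\label{aldous}
\forall r>0,\qquad\lim_{h\downarrow0}\limsup_n\ \sup_{\sigma,\tau\in\mathcal T^n_L,\ \sigma\le\tau\le\sigma+h}\P[|X^n_\tau-X^n_\sigma|\ge r]=0 .
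\end{equation}

\begin{coro}[{\citealp[Theorem 3]{CT}}]
Let $E=\R$ and let $\gamma$ be bounded. Let $\F^n$ be the natural filtration of $X^n$ and $\F$ the right-continuous natural filtration of $X$. Assume that $X^n\to X$ in probability for the Skorokhod topology on $[0,L]$, that (\ref{aldous}) holds, and that either $\F^n\subset\F$ for all $n$ or $\F^n\xrightarrow{w}\F$. Then $\Gamma_n(L)\to\Gamma(L)$.
\end{coro}

\begin{proof}
Let $S$ be the set of $t\in(0,L)$ at which $X$ is almost surely continuous and $\F_{t-}=\F_t$ up to null sets. Its complement is countable, since $X$ has countably many fixed discontinuities and $L^2(\sigma(X))$ is separable. Take $\pi\subset S\cup\{L\}$, $p=1$, and the compact state of Lemma \ref{exists}.

For $k<N$, the variable $\xi_k$ is almost surely a function of the $X_s$ with $s\in S$, $s<t_k$. At those dates $X^n_s\to X_s$ in probability. Approximating $\xi_k$ by simple variables, and their level sets by means of continuous functions of finitely many such $X_s$, we find $\F^n_{t_k}$-measurable variables $\zeta^n_k\to\xi_k$ in probability. For $k=N$ take $\zeta^n_N=Z^n_L$. The errors in (\ref{static}) tend to $0$.

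Let $a<b$ and let $\varphi$ be Lipschitz on $E_b$. We claim that
$$\E[\varphi(\xi_b)|\F^n_{t_a}]\to P_{a,b}\varphi(\xi_a)\quad\text{in }L^1 .$$
Under weak convergence of filtrations, this holds because $\F$-martingales are almost surely continuous at $t_a$. Under inclusion, the left side equals $\E[P_{a,b}\varphi(\xi_a)|\F^n_{t_a}]$, and $P_{a,b}\varphi(\xi_a)$ is the $L^1$ limit of the $\F^n_{t_a}$-measurable variables $P_{a,b}\varphi(\zeta^n_a)$. The claim follows. Hence
$$\E[\varphi(\zeta^n_b)|\F^n_{t_a}]-P_{a,b}\varphi(\zeta^n_a)\to0\quad\text{in }L^1 .$$
The $1$-Lipschitz functions on $E_b$ that vanish at a given point form a compact set for the uniform norm. By Kantorovich--Rubinstein duality, the errors in (\ref{twodates}) therefore tend to $0$. Theorem \ref{main} gives $\Gamma^\pi_n(L)\to\Gamma^\pi(L)$.

By right-continuity, $\Gamma^\pi(L)\to\Gamma(L)$ as $|\pi|\to0$. Condition (\ref{aldous}), the tightness of $\sup_t|X^n_t|$ and the uniform continuity of $\gamma$ on compact sets give $\lim_{h\downarrow0}\limsup_n\omega_n(h)=0$. We conclude with (\ref{rounding}).
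\end{proof}

\begin{rem}\label{needed}
The preprint \citep{Toldo} assumes continuity in probability of $X$ in place of (\ref{aldous}). This is not sufficient. Let $L=1$, let $\theta$ be a standard exponential variable, and put
$$X_t=1_{\{t\ge\theta\}},\qquad X^n_t=\tfrac1n1_{\{\theta\le t<\theta+1/n\}}+1_{\{t\ge\theta+1/n\}},\qquad\gamma(t,x)=e^t(1-|x|)^+ .$$
Then $X^n\to X$ almost surely for the Skorokhod topology, and $\F^n\subset\F$. The reward $Z$ is a martingale, so $\Gamma(1)=1$. Stopping at $\theta\wedge1$ shows that $\Gamma_n(1)\ge2(1-1/n)$.
\end{rem}

\section{Optimality of the estimates}
\label{optimality}

We prove Theorem \ref{sharp}. In this section $L=1$ and $\gamma(t,x)=x$.

\subsection{The exponents}

Let $\Theta$ be uniform on $\{0,1/n,\dots,(n-1)/n\}$. For a general $\alpha$, take $X=0$ and $X^n_t=n^{-\alpha}(1-n|t-\Theta|)^+$, with natural filtrations. Then $|X^n_t-X^n_s|\le|t-s|^\alpha$, and (b) holds with $\eps_n=2n^{-\alpha-1/p}$. Stopping when $X^n$ reaches $n^{-\alpha}$ gives $\Gamma_n(1)-\Gamma(1)=n^{-\alpha}$. This is the order claimed in (i).

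In the Brownian example, the gap comes entirely from the filtration. Let $X=B$ be a Brownian motion independent of $\Theta$, with natural filtration $\F$. Put
$$\chi=\operatorname{sign}(B_{\Theta+1/n}-B_\Theta),\qquad X^n_t=B_t+n^{-2}\chi\,1_{\{t\ge\Theta\}} .$$
The natural filtration $\F^n$ of $X^n$ contains $\F$, and reveals $\chi$ at time $\Theta$.

\emph{Values.} We have $\Gamma(1)=0$. The $\F^n$ stopping time $\tau=\Theta+\frac1n1_{\{\chi=1\}}$ gives
\begin{equation}\label{gap}
\Gamma_n(1)\ge\E[X^n_\tau]=\E[B_{1/n}^+]=(2\pi n)^{-1/2}.
\end{equation}

\emph{Moduli.} We have $\omega=0$. On each event $\{\Theta=\theta,\chi=\pm1\}$, an $\F^n$ stopping time coincides with an $\F$ stopping time. Sum over the two signs and average over $\theta$. The strong Markov property gives
$$\omega_n(h)\le2\,\E\big[\sup_{r\le h}|B_r|\big]+n^{-2}\le4\sqrt h+n^{-2}.$$

\emph{Conditional laws.} Fix $s\in[i/n,(i+1)/n)$ and let $A=\{\Theta=i/n\}$. Outside $A$, put $\tilde B=B$. On $A$, obtain $\tilde B$ from $B$ by replacing its increments on $[s,(i+1)/n]$ with those of an independent Brownian motion. Then $\Law(\tilde B|\F^n_s)=\Law(B|\F_s)$. For $t\ge s$ it follows that
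$$\|W_p(\Law(B_t|\F^n_s),\Law(B_t|\F_s))\|_p\le\big\|\sup_r|B_r-\tilde B_r|\big\|_p\le C_p\,n^{-1/2-1/p},$$
where we may take $C_p\ge1$.

Thus, for large $n$, the hypotheses of Theorem \ref{rate}(b) hold with $\alpha=1/2$, $K=4$, $\kappa=0$ and $\eps_n=C_pn^{-1/2-1/p}$. The bound (\ref{gap}) is a constant multiple of $\eps_n^{p/(p+2)}$.

To see that $\F^n\xrightarrow{w}\F$, let $M$ be a bounded $\F$-martingale. It is continuous. Since $\F_t\subset\F^n_t\subset\F_{(t+1/n)\wedge1}\vee\sigma(\Theta)$,
$$|\E[M_1|\F^n_t]-M_t|\le\E\Big[\sup_{|r-r'|\le1/n}|M_r-M_{r'}|\ \Big|\ \F^n_t\Big].$$
By Doob's inequality, the right side tends to $0$ in probability, uniformly in $t$. This proves (i).

The stopping time in (\ref{gap}) takes its values in $\{k/n:0\le k\le n\}$. Along this subdivision, $N=n$, and $(X^n,\F^n)$ follows the state $\xi_k=B_{k/n}$ within $3\eps_n$, by the proof of Theorem \ref{rate}. Since $N^{1/p}\eps_n=C_pn^{-1/2}$, assertion (ii) follows.

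\subsection{The dependence on $p$}

We construct a perturbation that is almost invisible at two deterministic dates, but accumulates at a stopping time. The construction was suggested by the singular harmonic measures of \citet{CFK}. We work in discrete time; processes and filtrations are then extended as step functions.

Let $J=\lfloor p\rfloor$ and $N=2^J$. Number the leaves of the binary tree of depth $J$ from $1$ to $N$, from left to right. The internal nodes have levels $1,\dots,J$. Each internal node $v$ carries a sign $\ell_v$ on its left edge and a sign $r_v$ on its right edge. All signs are independent and symmetric. Let $s_k\in\{-1,1\}^J$ list the signs on the branch leading to leaf $k$, and let $s_0$ be constant. Then $(s_k)$ is a Markov chain: each step keeps some coordinates and draws the others afresh.

Let $y_k$ be a random walk in $\R^J$ started at $0$, independent of the signs, with steps uniform on $[-M,M]^J$. The number $M>N$ will be large. Define $D_k\in\R^J$ by
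$$D^j_k=-\sum_v\ell_vr_v,$$
where the sum runs over the nodes of level $j$ whose right subtree contains a leaf numbered at most $k$. Put $\xi_k=(s_k,y_k)$ and $\zeta_k=(s_k,y_k+D_k)$. Both models carry the filtration $(\G_k)$ generated by $\xi$.

Let $H(k)$ be the set of levels at which the branch to $k$ turns right, with $H(0)=\emptyset$. Call $(k,s)$ \emph{open} if $k\ge1$ and $s^j=1$ for all $j\notin H(k)$. On $E_k=\{-1,1\}^J\times[-k(M+1),k(M+1)]^J$, define
$$f_k(s,y)=\sum_{j\in H(k)}s^jy^j-2JNM\big(k+(N+1)1_{\{(k,s)\text{ not open}\}}\big).$$
Give $E_k$ the metric $|y-y'|_1+M'1_{\{s\ne s'\}}$, with $M'=2\max_k\sup|f_k|$. Each $f_k$ is $1$-Lipschitz. Using the same new signs and the same step for two starting points shows that the kernels of $\xi$ satisfy (\ref{nonexp}). We take the rewards $Z_{t_k}=f_k(\xi_k)$ and $Z^n_{t_k}=f_k(\zeta_k)$. The errors in (\ref{static}) are zero.

\emph{Condition (\ref{twodates}) holds with $\eps=2$.} Given $\G_a$, we must compare the laws of $(s_b,y_b+D_b)$ and $(s_b,y_b+D_a)$. Condition also on $s_b$, and consider a node $v$ that contributes to $D_b-D_a$. The sign $\ell_v$ is known only if $a$ is a leaf of its left subtree. The sign $r_v$ is known only if $b$ is a leaf of its right subtree. At most one node satisfies both conditions. So the conditional mean of $D_b-D_a$ has $\ell^1$ norm at most $1$. Moreover, the coordinates of $D_b-D_a$ are conditionally independent and bounded by $N$.

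Let $U$ be uniform on $[-M,M]$ and independent of a real variable $V$ with $|V|\le N$. The distribution functions of $U+V$ and $U+\E V$ agree on $[-M+N,M-N]$. Their quantile functions therefore agree outside a set of measure $N/M$, and they differ everywhere by at most $2N$. Hence
$$W_p(\Law(U+V),\Law(U+\E V))\le2N(N/M)^{1/p}.$$
Apply this to each coordinate, using one step of the walk between $a$ and $b$. The distance in (\ref{twodates}) is at most $1+2JN(N/M)^{1/p}$, which is at most $2$ for large $M$.

\emph{The values differ by at least $J/2$.} Let $\tau$ be the first $k$ for which $(k,s_k)$ is open. It is the leaf reached from the root by turning left exactly at the nodes with $\ell_v=1$. Along $\xi$, the first term of $f_k$ is bounded in absolute value by $JNM$. The penalty at any $k\ne\tau$ exceeds the penalty at $\tau$ by at least $2JNM$. So $\tau$ maximizes $f_k(\xi_k)$ on every path, and
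$$\Gamma^\pi_n(1)-\Gamma^\pi(1)\ge\E[f_\tau(\zeta_\tau)-f_\tau(\xi_\tau)]=\E\Big[\sum_{j\in H(\tau)}s^j_\tau D^j_\tau\Big].$$
Condition on all the left signs, which determine $\tau$. Let $j\in H(\tau)$ and let $v$ be the node of level $j$ on the branch to $\tau$. Then $\ell_v=-1$ and $s^j_\tau=r_v$. So $D^j_\tau$ is $r_v$ plus terms independent of $r_v$, and $s^j_\tau D^j_\tau$ has conditional mean $1$. The expectation above equals $\E[\#H(\tau)]=J/2$.

Since $N^{1/p}\eps\le4$ and $J\ge p/2$, any constant that can replace $70p^2$ is at least $J/8\ge p/16$. This proves (iii).\hfill$\square$

\section{Applications}
\label{applications}

\subsection{Application to the Euler scheme}

Let $X$ solve $dX_t=b(X_t)\,dt+\Sigma(X_t)\,dB_t$ in $\R^m$, with $X_0=x_0$ and $B$ an $m$-dimensional Brownian motion. We assume that $b$ and $\Sigma$ are $C^2$, bounded together with their first and second derivatives, and that $\Sigma\Sigma^*$ is uniformly elliptic. Let $\pi_n=\{t_k=kL/n:0\le k\le n\}$. The Euler scheme is
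$$X^n_0=x_0,\qquad X^n_{t_{k+1}}=X^n_{t_k}+b(X^n_{t_k})L/n+\Sigma(X^n_{t_k})(B_{t_{k+1}}-B_{t_k}).$$
We extend it as a step function and give it its natural filtration.

For Lipschitz rewards, the strong error of the scheme yields a bound of order $n^{-1/2}$ on the values; see \citet{BP} and \citet{BKS}. Theorem \ref{main} nearly doubles this order.

\begin{prop}\label{euler}
Under these assumptions, for each $\beta<1$ there is a constant $C_\beta$ such that, for every $n$ and every reward $\gamma$ that is $K$-Lipschitz in $x$,
$$|\Gamma^{\pi_n}_n(L)-\Gamma^{\pi_n}(L)|\le C_\beta K\,n^{-\beta}.$$
\end{prop}

\begin{proof}
Let $p\ge2$. It\^o's formula and Gronwall's lemma, applied to two solutions driven by the same Brownian motion, give $W_p(\Pi_{s,t}(x),\Pi_{s,t}(y))\le e^{\kappa(t-s)}|x-y|$ for some $\kappa$ depending on $p$. So (\ref{markovstate}) defines a state.

Under our assumptions on $b$ and $\Sigma$, \citet[Theorem 2.1]{AJK} prove that
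$$\max_kW_p(\Law(X_{t_k}),\Law(X^n_{t_k}))\le C_p\,\frac{1+\sqrt{\log n}}{n},$$
where $C_p$ depends neither on $n$ nor on the starting point. The scheme is a homogeneous Markov chain, so this bound applies from each grid date and each position. Hence $\zeta_k=X^n_{t_k}$ satisfies Definition \ref{follows} with $\eps=Ke^{\kappa L}C_p(1+\sqrt{\log n})/n$. Apply (\ref{mainineq}) with $N=n$ and $1/p<1-\beta$.
\end{proof}

\subsection{Application to a local volatility model}

Suppose that $X$ is the vector of logarithms of $m$ asset prices under the pricing measure. Then $b_i=r-(\Sigma\Sigma^*)_{ii}/2$, where $r\ge0$ is the interest rate, and we keep the assumptions above on $\Sigma$. An American put on a basket, with strike $K>0$ and weights $q_i>0$, has the reward
$$\gamma(t,x)=e^{-rt}\varphi(x),\qquad\varphi(x)=\Big(K-\sum_{i=1}^mq_ie^{x_i}\Big)^+ .$$

\begin{prop}
In this model, for every $\beta<1$, the price $\Gamma(L)$ and the value computed by backward induction on the Euler scheme satisfy
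$$|\Gamma^{\pi_n}_n(L)-\Gamma(L)|=O(n^{-\beta}).$$
\end{prop}

\begin{proof}
The function $\varphi$ is bounded and $K$-Lipschitz. By Proposition \ref{euler} and (\ref{rounding}), it suffices to show that $\omega(h)\le Ch$. We use the semiconvexity argument of \citet{BP}.

Let $\psi=\nabla\varphi$ on $\{\varphi>0\}$ and $\psi=0$ elsewhere. Then $|\psi|\le K$ and
$$\varphi(y)\ge\varphi(x)+\psi(x)\cdot(y-x)-C|y-x|^2 .$$
This is clear if $\varphi(x)=0$. Otherwise it follows from Taylor's formula for $K-\sum_iq_ie^{y_i}$ when $|y-x|\le1$, and from the Lipschitz property when $|y-x|>1$.

For stopping times $\sigma\le\tau\le\sigma+h$, the boundedness of the coefficients gives $|\E[X_\tau-X_\sigma|\F_\sigma]|\le Ch$ and $\E[|X_\tau-X_\sigma|^2|\F_\sigma]\le Ch$. Hence $\E[\varphi(X_\sigma)-\varphi(X_\tau)|\F_\sigma]\le Ch$. The discount factor contributes at most $rKh$.
\end{proof}

\end{document}
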